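# A Complete Class Property of Bayes Mixture Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalized likelihood with a penalty proportional to the model dimension avoids the logarithmic factor incurred by the usual description length criteria. We show that, in total relative entropy risk between consecutive powers of two, no estimation method has more than a constant advantage over a Bayes mixture with a suitable fixed prior. For any sequence of estimators on an $L_1$-compact class, there is one prior whose predictive densities lose at most 21 nats on every such range, at every density in the class. The leading constant is one, and no condition on likelihood ratios or convergence rates is needed. Countable unions of compact classes are also covered. For redundancy counted from the first observation, one nat suffices at all sample sizes, and weak compactness is enough. The tradeoff between the two guarantees is determined to first order and is the same for Bayes mixtures as for arbitrary codes. As an application, a single mixture attains the logarithm-free index of resolvability of Yang and Barron.**

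***Index Terms*—Bayes mixture, complete class theorem, density estimation, minimum description length, resolvability, universal coding.**

## I. Introduction

Let $X_1,X_2,\ldots$ be independent with an unknown density $f$ with respect to a $\sigma$-finite measure $\mu$ on a Polish space $S$. Write $X_{s+1}^n=(X_{s+1},\ldots,X_n)$ and $X^n=X_1^n$. A sequence of density estimators $q(\cdot|X^t)$, $t\ge0$, defines a sequential code $q(x^n)=\prod_{t<n}q(x_{t+1}|x^t)$. Its relative entropy risks
$$r_t(f,q)=E_fD\big(f\,\|\,q(\cdot|X^t)\big)$$
satisfy the chain rule
$$\sum_{t=s}^{n-1}r_t(f,q)=E_f\log\frac{f(X_{s+1}^n)}{q(X_{s+1}^n|X^s)},\tag{1}$$
where $f(X_{s+1}^n)$ is the product density and logarithms are natural. For $s=0$ this is the redundancy of the code. For $s$ comparable to $n$ it measures the current accuracy of the estimators.

Yang and Barron [1] bounded the Hellinger risk of penalized likelihood by an index of resolvability in which a model of dimension $m$ costs order $m/n$. In the description length bounds of Barron and Cover [2], such a model ordinarily costs order $(m/n)\log n$. As noted in [1], the improved criteria need not have a Bayesian or a description length interpretation. This raises the question of how much accuracy must be given up by a code that mixes i.i.d. laws over one prior, fixed for all sample sizes.

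We show that only an additive constant must be given up. Given any estimators $q$ and any $L_1$-compact class, Theorem 2 provides a prior on the class whose mixture $p$ satisfies
$$\frac1n\sum_{t=n}^{2n-1}r_t(f,p)\le\frac1n\sum_{t=n}^{2n-1}r_t(f,q)+\frac{21}{n}\tag{2}$$
for every $f$ in the class and every power of two $n$. The theorem also treats other ranges of $t$, many competing estimators at once, and countable unions of classes. The simpler Theorem 1 shows that the redundancy of any code is matched within one nat at all sample sizes.

For a single sample size, the completeness of Bayes procedures goes back to Wald [3]. Versions for logarithmic loss follow from the minimax theorem [4] and from reverse information projection [5], [6]. Ritov, Bickel, Gamst, and Kleijn [7] obtain minimax rates for several losses at once. In all of these results the prior depends on the sample size.

The closest result for a fixed prior is due to Ryabko [8]. For any class of processes on a finite alphabet, he matches the redundancy of any code within $O(\log n)$. He also shows that an unbounded term is unavoidable if the prior must be carried by an arbitrary class. Theorem 1 replaces this term by 1 for closed classes. Redundancy bounds control the risk averaged over all earlier times [9], [10]. They cannot give (2), since the redundancy of a regular parametric family is already of order $\log n$ [11].

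Huang [12] and Gao and Zhou [13] construct fixed priors that adapt over Sobolev classes without logarithmic loss. General conditions for Bayesian adaptation are given in [14] and [15]. These results concern posterior contraction up to multiplicative constants. We compare predictive risks with leading constant one, at each density, against arbitrary estimators.

In the other direction, Yang [16] showed that the usual form of Bayesian model averaging cannot attain the minimax rate of AIC. Van Erven, Grünwald, and de Rooij [17] traced its slowness to the time a better model needs to recover its earlier losses, and proposed switching between models. Switching codes, like the fixed share algorithm [18], [19], have guarantees of the form (2), but they are not in general mixtures of i.i.d. laws. Theorem 2 obtains such guarantees from ordinary Bayes updating.

The prior is obtained from equilibria of a Markov chain that moves mass toward densities at which the mixture is losing. The mass needed at sample size $n$ is withdrawn according to the posterior given $n$ observations. Such a transfer is almost invisible at much smaller sample sizes, which allows all sample sizes to be served together. The use of a fixed point to pass from an average bound to a pointwise bound is related to Levin's neutral measure [20]. Mass transfers at all scales also underlie the construction of doubling measures by Vol'berg and Konyagin [21].

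Section II gives the main theorems and Section III gives applications. The main lemmas are proved in Section IV, and three elementary inequalities are in the Appendix.

## II. Main Results

A prior $\Pi$ is a probability measure on the set of probability measures on $S$, which carries the topology of weak convergence. Its marginals are $P_\Pi^{(n)}=\int P^n\,\Pi(dP)$, and they depend weakly continuously on $\Pi$. When they have densities $p(x^n)$, we call $p$ the mixture code.

We repeatedly use Ville's inequality [22]: a nonnegative supermartingale with initial value at most 1 ever exceeds $u$ with probability at most $1/u$.

**Theorem 1:** Let $\mathcal F$ be a nonempty weakly compact set of probability measures on $S$. Let $Q$ be any probability measure on $S^\infty$, with marginals $Q^{(n)}$. There is a prior $\Pi$ on $\mathcal F$ such that
$$D(P^n\|P_\Pi^{(n)})\le D(P^n\|Q^{(n)})+1\qquad\text{for all }P\in\mathcal F,\ n\ge1.$$

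*Remarks:*

1) No dominating measure is required. For example, $\mathcal F$ may consist of all distributions on $[0,1]$. On a finite alphabet, the proof applies to any closed class of processes.

2) The constant cannot be zero. Let $\mathcal F$ consist of two different nondegenerate coins $f$ and $g$, and let $Q$ use $f$ for the first symbol and $g$ afterward. Zero excess at $f$ for $n=1$ forces the prior onto $f$. Its excess at $g$ is then unbounded.

*Proof of Theorem 1:* Fix $P_1,\ldots,P_M\in\mathcal F$, an integer $N$, and $\eta>0$. Take densities with respect to powers of $\sum_\theta P_\theta$. Let $q_n$ be the density of the absolutely continuous part of $Q^{(n)}$. Integrating $q_{n+1}$ over its last coordinate gives at most $q_n$.

For a strictly positive probability vector $\pi$ with mixture $p_\pi$, put
$$\phi(\theta,\pi)=E_\theta\max_{0\le n\le N}\log\frac{q_n(X^n)}{p_\pi(X^n)}\ge0.$$
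Under $p_\pi$ the ratio is a supermartingale starting at 1. Hence
$$\bar\phi(\pi):=\sum_\theta\pi(\theta)\phi(\theta,\pi)\le\int_0^\infty e^{-u}du=1.$$
Also $|\phi(\theta,\pi)-\phi(\theta,\pi')|\le\max|\log(\pi/\pi')|$. The map
$$\pi(\theta)\longmapsto\frac{\eta/M+\pi(\theta)\phi(\theta,\pi)}{\eta+\bar\phi(\pi)}$$
is therefore a continuous self-map of the probability vectors with all entries at least $\eta/(M(1+\eta))$. By Brouwer's theorem it has a fixed point. There $\phi(\theta,\pi)\le\eta+\bar\phi(\pi)\le1+\eta$ for every $\theta$. Consequently
$$D(P_\theta^n\|P_\pi^{(n)})\le D(P_\theta^n\|Q^{(n)})+1+\eta,\qquad \theta\le M,\ n\le N.$$

Relative entropy is weakly lower semicontinuous [23]. Thus each inequality of this form defines a closed subset of the compact space of priors on $\mathcal F$. We have shown that any finitely many of these subsets intersect. Hence they all intersect, which proves the theorem.

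We now let the competitors start at later times. Put $n_0=0$ and $n_j=2^j$ for $j\ge1$. Consider a countable list of predictors $q_k$, $k\in\Gamma$. Predictor $k$ has a starting time $s_k$, a complexity $C_k$, and jointly measurable conditional densities $q_k(\cdot|x^t)$ for $t\ge s_k$. It may use all past observations. Let
$$\Gamma_j=\{k:n_j\le s_k<n_{j+1}\}$$
be the predictors that start in period $j$.

*Assumption 1:* For each $j$ separately, $\sum_{k\in\Gamma_j}e^{-C_k}\le1$.

*Assumption 2:* $\mathcal F_0\subset\mathcal F_1\subset\cdots$ are nonempty classes of densities, each compact in $L_1(\mu)$.

Fix $\delta\in(0,1/4]$ and numbers $\epsilon_j\in(0,1]$, $j\ge0$. Put
$$\beta=1-2\delta,\qquad \Delta(s,n)=\sum_{l\ge1:\ s<2^l<n}\epsilon_l.$$
For a code $p$, define its excess length over the predictors of period $j$ by
$$\xi_j=\sup_{k\in\Gamma_j}\ \sup_{n>s_k}\left\{\log\frac{q_k(X_{s_k+1}^n|X^{s_k})}{p(X_{s_k+1}^n|X^{s_k})}-C_k-\Delta(s_k,n)\right\}.\tag{3}$$

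**Theorem 2:** Under Assumptions 1 and 2, there is a prior on the weak closure of $\bigcup_j\mathcal F_j$ with the following properties. Its marginals have densities $p(x^n)$, which are almost surely positive under every $f\in\bigcup_j\mathcal F_j$. For every $j$ and $f\in\mathcal F_j$,
$$E_fe^{\beta\xi_j}\le\frac{500}{\delta^3\epsilon_j}.\tag{4}$$
In particular, for $f\in\mathcal F_j$, $k\in\Gamma_j$, and $n>s_k$,
$$\sum_{t=s_k}^{n-1}r_t(f,p)\le\sum_{t=s_k}^{n-1}r_t(f,q_k)+C_k+\Delta(s_k,n)+\frac1\beta\log\frac{500}{\delta^3\epsilon_j}.\tag{5}$$

*Remarks:*

1) Start a copy of $q$ at each power of two, and take $C_k=0$, $\delta=1/4$, and $\epsilon_j=1$. Since $2\log32000<21$, inequality (5) gives (2).

2) Kraft's inequality is required only within each period. Imposing it across periods would add a term of order $\log\log n$.

3) If all $\mathcal F_j$ equal one compact class, the prior is carried by that class. On a finite alphabet this covers all memoryless sources, with constants independent of the alphabet size. In general the classes may grow arbitrarily fast. The prior may then charge weak limits that have no density, although its predictive distributions have densities.

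4) The theorem bounds sums of risks over ranges of sample sizes. We do not claim (2) term by term. The proof gives no efficient algorithm, and we do not know whether weak compactness suffices in Assumption 2.

The proof rests on a version for finite classes. Put
$$\gamma=\delta^2/2,\qquad\eta_j=\delta^2\epsilon_j/8,\qquad W_j=e^{\eta_0+\cdots+\eta_j}.$$
For a finite mixture $p_\pi$, let $\xi_j(\pi,J)$ be (3) with $p=p_\pi$ and with $n$ restricted to $n\le2^{J+1}$. We write $\pi(\psi)$ for the mean of a function $\psi$ under $\pi$.

**Lemma 1:** Let $g_\theta$, $\theta\in\Theta$, be finitely many densities. Let $\pi^0$ be a strictly positive probability on $\Theta$, and let $\Theta_0,\ldots,\Theta_J\subset\Theta$. Under Assumption 1 there is a strictly positive probability $\pi$ such that the following hold for every $j\le J$.

(a) $E_\theta e^{\beta\xi_j(\pi,J)}\le500/(\delta^3\epsilon_j)$ for all $\theta\in\Theta_j$.

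(b) $P_{\pi^0}(E)\le2W_jP_\pi(E)^{1-\delta}$ for every event $E$ determined by $X^{2^{j+1}}$.

(c) Let $0\le w\le1$ be a function of $X^{2^{j+1}}$, let $\psi(\theta)=E_\theta w$, and let $L>j$. If $c\ge0$ and $\psi\le c$ on every $\Theta_l$ with $l\le L$, then
$$\pi(\psi)\le c+\pi^0\{\psi>c\}+\sum_{l>L}2^{-\gamma(l-j)}W_l.$$

The lemma is proved in Section IV.

*Proof of Theorem 2:* Choose a sequence $g_1,g_2,\ldots$ in $\bigcup_j\mathcal F_j$ that contains a dense subset of each $\mathcal F_j$. For each $J\ge1$, apply Lemma 1 with
$$\Theta=\{1,\ldots,J\},\qquad\Theta_j=\{\theta:g_\theta\in\mathcal F_j\},\qquad\pi^0(\theta)\propto2^{-\theta}.$$
Call the resulting prior $\pi_J$.

We first show that the marginals are relatively compact in $L_1$. Fix $n=2^{j+1}$ and $L>j$. Let $\mathcal H_L$ be the closed convex hull in $L_1(\mu^n)$ of the $n$-fold products of densities in $\mathcal F_L\cup\{g_1,\ldots,g_L\}$. This set is compact. By the Hahn–Banach theorem and part (c), for $J\ge j$,
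$$\frac12\inf_{h\in\mathcal H_L}\|p_{\pi_J}-h\|_1=\sup_{0\le w\le1}\left\{\int wp_{\pi_J}-\sup_{h\in\mathcal H_L}\int wh\right\}\le2^{1-L}+\sum_{l>L}2^{-\gamma(l-j)}W_l.$$
By Lemma 5 the right side tends to zero as $L\to\infty$, and it does not depend on $J$. Thus the $n$-dimensional marginals are totally bounded. Along a diagonal subsequence, $p_{\pi_J}(x^n)$ converges to a density $p(x^n)$ in $L_1$ and almost everywhere, for every $n$.

Since the one-dimensional marginals are tight, so are the priors $\pi_J$. Any weak limit $\Pi$ along the subsequence is carried by the weak closure of $\bigcup_j\mathcal F_j$ and has marginal densities $p(x^n)$.

Part (b) passes to the limit and gives $P_{g_\theta}(E)\le2^{\theta+1}W_jP_\Pi(E)^{1-\delta}$. Hence $p(X^n)>0$ almost surely under each $g_\theta$. By approximation the same holds under every $f\in\bigcup_j\mathcal F_j$.

Under $g_\theta$, every ratio in (3) now converges almost surely along the subsequence. Therefore $\xi_j\le\liminf_J\xi_j(\pi_J,J)$. Part (a) and Fatou's lemma give (4) for each $g_\theta\in\mathcal F_j$.

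For general $f\in\mathcal F_j$, restrict (3) to a finite horizon and truncate $e^{\beta\xi_j}$. The expectation of the resulting bounded function is $L_1$-continuous in $f$, so it satisfies the same bound. Monotone convergence gives (4). Finally, (5) follows from (1), (4), and Jensen's inequality. This completes the proof of Theorem 2.

## III. Applications

### A. Arbitrary Estimators and Exact Constants

For an integer $s\ge1$, let $\ell(s)$ be the number of binary digits of the odd part of $s$.

**Corollary 1:** Under Assumption 2, for any sequence of estimators $q$ there is one mixture $p$ such that
$$\sum_{t=s}^{n-1}r_t(f,p)\le\sum_{t=s}^{n-1}r_t(f,q)+2\ell(s)+22$$
whenever $f\in\mathcal F_j$ and $2^j\le s<n\le2s$.

*Proof of Corollary 1:* Start a copy of $q$ at every $s\ge1$, with complexity $2\ell(s)$. Each period contains at most $2^{b-1}$ integers with $\ell(s)=b$, so Assumption 1 holds. Apply (5) with $\delta=1/4$ and $\epsilon_j=1$, noting that $\Delta(s,n)\le1$.

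The ranges may be short compared with $n$. Given an integer $b\ge2$ with $2^b\le n$, put $h=2^{\lfloor\log_2n\rfloor-b}$ and $s=h(\lfloor n/h\rfloor-1)$. Then $\ell(s)\le b+1$ and $2^{-b-1}n\le n-s\le2^{1-b}n$. For $f\in\mathcal F_j$ and $n\ge2^{j+1}$, it follows that
$$\frac1{n-s}\sum_{t=s}^{n-1}r_t(f,p)\le\max_{(1-2^{1-b})n\le t<n}r_t(f,q)+\frac{2^{b+1}(2b+24)}n.\tag{6}$$
By convexity, (6) also bounds the risk of the average of these predictive densities.

Take $2^b$ of order $\log n$. Suppose $q$ has maximal risk at most $(c+o(1))n^{-\rho}$, with $0<\rho<1$, on a subset of some $\mathcal F_j$. Then the left side of (6) has the same bound there, with the same $c$. This holds for all such subsets simultaneously. Thus adaptation with exact asymptotic constants carries over to a single prior.

### B. The Index of Resolvability

Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$. Consider countably many models $\mathcal M_k$, with complexities satisfying $\sum_ke^{-C_k}\le1$.

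We impose the dimension condition of [1], with constants $A_k,m_k\ge1$. For every $g\in\mathcal M_k$, $r>0$, and $0<\rho\le0.0056r$, the set $\{z\in\mathcal M_k:d_H(z,g)\le r\}$ is covered by at most $(A_kr/(3\rho))^{m_k}$ balls of radius $\rho$ in the distance $\|\log z-\log z'\|_\infty$. Put
$$\tau_k=m_k(1+\log A_k)+C_k,\qquad R_n(f)=\inf_k\left\{\inf_{g\in\mathcal M_k}D(f\|g)+\frac{\tau_k}n\right\}.$$
This index is no larger than the one in [1, Theorem 1].

**Corollary 2:** There is one mixture $p$ such that, for every density $f$ and every $n\ge4$ with $R_n(f)<1$,
$$\frac1{n-s}\sum_{t=s}^{n-1}r_t(f,p)\le64R_n(f),$$
where $s$ is the largest power of two not exceeding $n/2$.

Here $f$ need not belong to any prescribed class. With the log-spline models of [1, Section III], the same prior therefore attains order $n^{-2u/(2u+1)}$ for log-densities of every integer Sobolev smoothness $u\ge1$. It also attains order $1/n$ uniformly on each model.

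*Proof of Corollary 2:* Each model is totally bounded, and only finitely many have $\tau_k\le2^{j+2}$. Let $\mathcal F_j$ be the closure of their union, with one fixed density added.

For such a model and $s=2^j$, $j\ge1$, put $\rho=\sqrt{m_k/(4s)}\le1$. Let $F$ be a maximal subset of $\mathcal M_k$ whose logarithms are more than $\rho$ apart in the sup-norm. Define a predictor, with starting time $s$ and complexity $C_k$, by
$$q(x_{s+1}^n|x^s)=\frac{\sum_{z\in F}\sqrt{z(x^s)}\,z(x_{s+1}^n)}{\sum_{z\in F}\sqrt{z(x^s)}},$$
using equal weights if the denominator vanishes. Fractional likelihood weights are used for localization in [24]. Apply Theorem 2 to these predictors with $\delta=1/4$ and $\epsilon_j=1$.

Now fix $n$ and $s$ as in the statement, so that $n<4s$. Let $\tau_k<n$ and $g\in\mathcal M_k$. For each integer $l\ge1$, at most $(60A_kl)^{m_k}$ points of $F$ lie within Hellinger distance $90l\rho$ of $g$. Also $E_g\sqrt{z(X^s)/g(X^s)}\le e^{-sd_H^2(z,g)/2}$. Hence
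$$E_g\sum_{z\in F}\sqrt{\frac{z(X^s)}{g(X^s)}}\le\sum_{l\ge1}(60A_kl)^{m_k}e^{-1000m_k(l-1)^2}\le2(60A_k)^{m_k}.$$

Choose $z_0\in F$ with $\|\log g-\log z_0\|_\infty\le\rho$. Then $\int g^2/z_0\le1+(e^\rho-1)^2\le e^{3\rho^2}$, and
$$\frac{g(X_{s+1}^n)}{q(X_{s+1}^n|X^s)}\le\left[\frac{g(X_{s+1}^n)}{z_0(X_{s+1}^n)}\sqrt{\frac{g(X^s)}{z_0(X^s)}}\right]\sum_{z\in F}\sqrt{\frac{z(X^s)}{g(X^s)}}.$$
The bracket has mean at most $e^{3n\rho^2}\le e^{3m_k}$.

Abbreviate the conditional densities of $X_{s+1}^n$ by $g$, $q$, and $p$. The Cauchy–Schwarz inequality gives $E_g\sqrt{g/q}\le e^{4m_k(1+\log A_k)}$. From (4), $E_g\sqrt{q/p}\le32000e^{(C_k+1)/2}$. A second application of Cauchy–Schwarz yields
$$E_g(g/p)^{1/4}\le e^{8\tau_k}.$$

Apply the inequality $E_fH\le nD(f\|g)+\log E_ge^H$ to $H=\frac14\log(g/p)$. Together with (1), it gives
$$\sum_{t=s}^{n-1}r_t(f,p)\le5nD(f\|g)+32\tau_k.$$
Divide by $n-s\ge n/2$ and minimize over $g$ and $k$. The restriction $\tau_k<n$ does not affect the infimum when $R_n(f)<1$. This proves the corollary.

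### C. Total Description Length versus Current Risk

One may want the redundancy of a description length code together with the current risk of an AIC-type estimator. On a compact class, Theorem 2 provides both if the former is started at time zero and the latter at the times $2^j$, $j\ge1$.

Take $\epsilon_j=\epsilon\le e^{-4}$ and $\delta=1/\log(1/\epsilon)$. By (5), the excess total risk from time $n_j$ to time $n$ is at most
$$\epsilon\log_2(n/2^j)+\log\frac1\epsilon+3\log\log\frac1\epsilon+21.\tag{7}$$
The next result shows that no code, Bayesian or otherwise, improves the leading term $\log(1/\epsilon)$. For individual sequences, a related optimality property of fixed share is proved in [19]. Here the data are i.i.d.

**Theorem 3:** Let $f_0$ be the fair coin, and for $j\ge1$ let $f_j$ have success probability $(1+2^{-j/2})/2$. Suppose a code $p$ and a number $a$ satisfy
$$\sum_{t=n_j}^{n-1}r_t(f_j,p)\le a+\epsilon\log_2(n/2^j)\qquad\text{for all }j\ge0,\ n>n_j.$$
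Then, as $\epsilon\to0$,
$$a\ge\log\frac1\epsilon-\log\log\log\frac1\epsilon-O(1).$$

The left side of the hypothesis is the excess over the predictor that uses $f_j$ from time $n_j$ on. Thus (7) applies to it.

*Proof of Theorem 3:* Put $u=\lceil\log_2(8\log(1/\epsilon))\rceil$. Consider the disjoint ranges $2^j\le t<2^{j+u}$ for $j=u,2u,\ldots$. Under $f_0$, the first $H$ ranges have total risk at most $a+\epsilon(H+1)u$. Hence one of them has total risk at most $2\epsilon u$. Fix it, and write $s=2^j$ and $n=2^{j+u}$.

Let $\tilde P$ have density $f_0(x^s)p(x_{s+1}^n|x^s)$. By (1),
$$d_H^2(f_0^n,\tilde P)\le D(f_0^n\|\tilde P)\le2\epsilon u.$$
Let $E$ be the event that the sample mean exceeds $1/2+1/(4\sqrt s)$. By Hoeffding's inequality, $P_{f_0}(E)$ and $P_{f_j}(E^c)$ are at most $e^{-2^u/8}\le\epsilon$. Therefore
$$\tilde P(E)\le(\sqrt\epsilon+\sqrt{2\epsilon u})^2\le8\epsilon u.$$

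For small $\epsilon$, data processing and the bound $sD(f_j\|f_0)\le1$ now give
$$(1-\epsilon)\log\frac1{8\epsilon u}-\log2\le D(f_j^n\|\tilde P)\le1+a+\epsilon u.$$
This proves the theorem.

## IV. Proofs of the Main Lemmas

We use the setting of Lemma 1. Let $\nu=1/\delta$ and $\nu'=1/(1-\delta)$, which are conjugate exponents.

For a strictly positive $\pi$, let $\mathbb P$ be the law under which $\theta\sim\pi$ and the observations are i.i.d. from $g_\theta$. Expectations $\mathbb E$ and norms refer to this law. For each $i\le J$, draw $\theta_i'$ from the posterior given $X^{n_i}$, conditionally independently of all other variables. Then $(\theta_i',X^{n_i})$ has the same law as $(\theta,X^{n_i})$.

For $n\ge n_i$, put
$$Z_{i,n}=\sum_{k\in\Gamma_i}e^{-C_k}\frac{q_k(X_{s_k+1}^n|X^{s_k})}{p_\pi(X_{s_k+1}^n|X^{s_k})},$$
where the ratio is 1 for $n\le s_k$. This is a nonnegative $\mathbb P$-supermartingale with $Z_{i,n_i}\le1$. For $i\le j\le J$, define
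$$U_{ij}=\max_{n_i\le n\le n_{j+1}}Z_{i,n}^\beta,\qquad d_{ij}=(W_i/W_j)^2,\qquad Y_i=\sum_{j=i}^Jd_{ij}(U_{ij}-U_{i,j-1}),$$
with $U_{i,i-1}=0$. Ville's inequality gives
$$\mathbb P(U_{iJ}>u\mid X^{n_i})\le u^{-1/\beta}.\tag{8}$$

Since $d_{ij}$ decreases in $j$, we have $Y_i\ge d_{ij}U_{ij}$ for each $j$. If $k\in\Gamma_i$, $n>s_k$, and $n_j<n\le n_{j+1}$, then $e^{-\beta\Delta(s_k,n)}\le d_{ij}$, because $2\eta_l\le\beta\epsilon_l$. Thus
$$e^{\beta\xi_i(\pi,J)}\le Y_i\le U_{iJ}.\tag{9}$$

Given nonnegative functions $\alpha_i$ on $\Theta$, put
$$v_{ij}=\mathbb E[\alpha_i(\theta)\mid X^{n_{j+1}}],\qquad x_i=\Big\|\max_{i\le j\le J}d_{ij}v_{ij}\Big\|_\nu,\qquad\kappa_r=\frac5\delta\,2^{-\gamma\max(r,0)}.$$
We will move mass from $\theta_l'$ to $\theta$ with intensity $\alpha_l(\theta)Y_l$. The next lemma bounds the effect of this transfer.

**Lemma 2:** For every nonnegative function $\chi$ on $\Theta$ and every $l\le J$,
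$$\mathbb E[\alpha_l(\theta)Y_l\chi(\theta_l')]\le\delta^{-1}x_l\|\chi(\theta)\|_{\nu'}.\tag{10}$$
Let $w\ge0$ be a bounded function of $X^{2^{j+1}}$, and let $\psi(\theta)=E_\theta w$. Then
$$\mathbb E[\alpha_l(\theta)Y_l\{\psi(\theta_l')-\psi(\theta)\}]\le\kappa_{l-j}x_l\|w\|_{\nu'}.\tag{11}$$
If also $w\le1$ and $l\ge j+2$, then
$$\mathbb E[\alpha_l(\theta)Y_l\,|\psi(\theta_l')-\psi(\theta)|]\le\kappa_{l-j}x_l.\tag{12}$$

*Proof of Lemma 2:* For $B\ge0$, define $Y_l^B$ like $Y_l$, with every $U_{lm}$ replaced by $(U_{lm}-B)_+$. Then $Y_l^0=Y_l$ and $0\le Y_l-Y_l^B\le B$.

Let $H\ge0$ be a function of $X^{n_l}$. In the term of $Y_l^B$ with index $m$, conditioning on $X^{n_{m+1}}$ replaces $\alpha_l(\theta)$ by $v_{lm}$. Bound $d_{lm}v_{lm}$ by its maximum over $m$ and sum the nonnegative increments. Hölder's inequality gives
$$\mathbb E[\alpha_l(\theta)Y_l^BH]\le x_l\|(U_{lJ}-B)_+H\|_{\nu'}.$$
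By (8) and Lemma 3,
$$\mathbb E[\alpha_l(\theta)Y_l^BH]\le\delta^{-1}\max(1,B)^{-\delta}x_l\|H\|_{\nu'}.\tag{13}$$
Taking $B=0$ and $H=\mathbb E[\chi(\theta)|X^{n_l}]$ proves (10). Since $\|\psi(\theta)\|_{\nu'}\le\|w\|_{\nu'}$, this also proves (11) for $l\le j+1$.

Suppose now that $l\ge j+2$. Split each half of $X^{n_l}$ into $h=2^{l-j-2}$ blocks of length $2^{j+1}$. Let $\bar w_1$ and $\bar w_2$ be the averages of $w$ over the blocks in the two halves.

The von Bahr–Esseen inequality [25] states that $E|\sum V_m|^r\le2\sum E|V_m|^r$ for independent centered variables and $1\le r\le2$. Applied conditionally on $\theta$, it gives
$$\|\bar w_m-\psi(\theta)\|_{\nu'}\le4h^{-\delta}\|w\|_{\nu'},\qquad m=1,2.\tag{14}$$

For every nonnegative function $H$ of $X^{n_l}$, we have $\mathbb E[\alpha_l(\theta)H]=\mathbb E[v_{ll}H]\le x_l\|H\|_{\nu'}$. Take $H=\mathbb E[\,|\bar w_1-\psi(\theta)|\mid X^{n_l}]$ and use (14) to get
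$$\mathbb E[\alpha_l(\theta)|\bar w_1-\psi(\theta_l')|]\le4h^{-\delta}x_l\|w\|_{\nu'}.$$
Given $\theta$ and $\bar w_1$, the mean of $\bar w_2$ is $\psi(\theta)$. Jensen's inequality, followed by the choice $H=|\bar w_1-\bar w_2|$, gives
$$\mathbb E[\alpha_l(\theta)|\bar w_1-\psi(\theta)|]\le\mathbb E[\alpha_l(\theta)|\bar w_1-\bar w_2|]\le8h^{-\delta}x_l\|w\|_{\nu'}.$$
Consequently
$$\mathbb E[\alpha_l(\theta)(Y_l-Y_l^B)|\psi(\theta_l')-\psi(\theta)|]\le12Bh^{-\delta}x_l\|w\|_{\nu'}.$$

For the remaining part $Y_l^B$, use (13). To prove (11), discard the term $-\psi(\theta)$ and take $H=\mathbb E[\psi(\theta)|X^{n_l}]$. To prove (12), take $H=1$. With $B=h^{\delta/2}$, the total coefficient in either case is at most
$$12h^{-\delta/2}+\delta^{-1}h^{-\gamma}\le4\delta^{-1}h^{-\gamma}\le\kappa_{l-j}.$$
This completes the proof of Lemma 2.

*Proof of Lemma 1:* Put $\phi_i(\theta)=E_\theta Y_i$ and
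$$T_i=\frac{60}{\delta\eta_i}=\frac{480}{\delta^3\epsilon_i}.$$
For a constant $\lambda$ to be chosen at the end, take
$$\alpha_i(\theta)=\lambda\min\{1,(\phi_i(\theta)-T_i)_+\}\,1\{\theta\in\Theta_i\}.$$
All these functions depend on $\pi$.

*1) The fixed point:* Consider the continuous-time Markov chain on $\Theta$ whose rate from $a$ to $b\ne a$ is
$$\frac1{\pi(a)}\sum_{l=0}^J\mathbb E[\alpha_l(\theta)Y_l\,1\{\theta_l'=a,\ \theta=b\}].$$
By (8), (9), and Lemma 3, $\mathbb E[Y_l|X^{n_l}]\le1/\delta$. Hence the total rate out of each state is at most $\bar r=(J+1)\lambda/\delta$.

The rates are continuous in $\pi$. Indeed, summation by parts writes $Y_l$ as a nonnegative combination of the $U_{lj}$. Changing $\pi$ by factors within $e^{\pm\rho}$ changes each $U_{lj}$ and each posterior probability by a factor within $e^{\pm2\rho}$.

Start the chain from $\pi^0$, and let $\Phi(\pi)$ be its law at an independent exponential time of mean one. Then $\Phi$ is a continuous self-map of the compact convex set of probabilities satisfying $\pi\ge\pi^0/(1+\bar r)$. Let $\pi$ be a fixed point. The resolvent equation of the chain gives, for every function $\chi$ on $\Theta$,
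$$\pi(\chi)-\pi^0(\chi)=\sum_{l=0}^J\mathbb E[\alpha_l(\theta)Y_l\{\chi(\theta)-\chi(\theta_l')\}].\tag{15}$$

*2) A bound independent of $\lambda$:* Fix $i\le j\le J$. Take $w=v_{ij}^{\nu-1}$ and $\psi(\theta)=E_\theta w$, so that $\|w\|_{\nu'}=\|v_{ij}\|_\nu^{\nu-1}$. Since $\phi_i>T_i$ wherever $\alpha_i>0$,
$$\mathbb E[\alpha_i(\theta)Y_i\psi(\theta)]\ge T_i\,\mathbb E[\alpha_i(\theta)\psi(\theta)]=T_i\,\mathbb E[v_{ij}w]=T_i\|v_{ij}\|_\nu^\nu.$$
Insert $\chi=\psi$ in (15). Bound the remaining part of the $i$th summand by (10), and all other summands by (11). Since $\pi(\psi)\le\|w\|_{\nu'}$ and $\pi^0(\psi)\ge0$, we obtain
$$T_i\|v_{ij}\|_\nu\le1+\sum_{l=0}^J\kappa_{l-j}x_l.\tag{16}$$

Let $x^*=\max_{l\le J}x_l/(\eta_lW_l)$, which is finite. By Lemma 5, the sum in (16) is at most $15x^*W_j/\delta$. Therefore
$$\|v_{ij}\|_\nu\le\frac{W_i}{T_i}\left(1+\frac{15x^*}\delta\right)d_{ij}^{-1/2}.$$
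For fixed $i$, the $v_{ij}$ form a martingale in $j$. Lemma 4 gives
$$\frac{x_i}{\eta_iW_i}\le\frac2{\eta_iT_i}\left(1+\frac{15x^*}\delta\right)=\frac\delta{30}+\frac{x^*}2.$$
Taking the maximum over $i$ yields $x^*\le\delta/15$. Thus, whatever the value of $\lambda$,
$$x_l\le\frac\delta{15}\eta_lW_l,\qquad\sum_{l=0}^J\kappa_{l-j}x_l\le W_j.\tag{17}$$

*3) The conclusions:* Apply (15) to the indicator of a point $a\in\Theta$. By (10) and (17),
$$\pi^0(a)\le\pi(a)+\delta^{-1}\sum_lx_l\,\pi(a)^{1-\delta}\le2W_J\,\pi(a)^{1-\delta}.$$
So $\pi(a)$ has a positive lower bound independent of $\lambda$. On the other hand,
$$\pi(a)\alpha_i(a)\le\mathbb Ev_{ii}\le x_i\le W_J.$$
Hence $\alpha_i(a)$ has an upper bound independent of $\lambda$. Choose $\lambda$ larger than all these finitely many bounds. Then $\alpha_i(a)<\lambda$, which forces $\phi_i(a)<T_i+1$ for $a\in\Theta_i$. Together with (9), this proves (a).

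For (b), take $w=1_E$ and $\chi(\theta)=E_\theta w$ in (15). By (11) and (17),
$$P_{\pi^0}(E)\le P_\pi(E)+W_jP_\pi(E)^{1-\delta}\le2W_jP_\pi(E)^{1-\delta}.$$

For (c), take $\chi=(\psi-c)_+$ in (15). The summands with $l\le L$ are nonpositive, because $\chi$ vanishes wherever $\alpha_l>0$. For $l>L$, (12) and (17) bound the summand by $\kappa_{l-j}x_l\le2^{-\gamma(l-j)}W_l$. Finally, $\pi(\psi)\le c+\pi(\chi)$ and $\pi^0(\chi)\le\pi^0\{\psi>c\}$. This completes the proof of Lemma 1.

## Appendix

**Lemma 3:** Suppose $U\ge0$ and $P(U>u)\le u^{-1/\beta}$ for $u\ge1$. Then, for $B\ge0$,
$$\|(U-B)_+\|_{\nu'}\le\delta^{-1}\max(1,B)^{-\delta}.$$
The same holds for conditional distributions.

*Proof of Lemma 3:* Put $V=U^{\nu'}$ and $a=(1-\delta)/(1-2\delta)$. Then $P(V>y)\le y^{-a}$ for $y\ge1$. Integrating the tail gives $EV\le a/(a-1)$ and
$$E[V1\{V>y\}]\le\frac a{a-1}\,y^{1-a},\qquad y\ge1.$$
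Use the first bound when $B<1$, and the second with $y=B^{\nu'}$ otherwise. The conclusion follows from $a/(a-1)\le1/\delta$ and $a-1\ge\delta$.

**Lemma 4:** Let $v_i,\ldots,v_J$ be a nonnegative martingale, let $1=d_i\ge\cdots\ge d_J>0$, and let $\nu\ge4$. If $\|v_j\|_\nu\le Rd_j^{-1/2}$ for every $j$, then $\|\max_jd_jv_j\|_\nu\le2R$.

*Proof of Lemma 4:* Put $y_j=d_j^\nu$ and $y_{J+1}=0$. Then
$$\max_jy_jv_j^\nu\le\sum_j(y_j-y_{j+1})\max_{m\le j}v_m^\nu.$$
By Doob's inequality, the expectation of the right side is at most
$$(\nu'R)^\nu\sum_j\frac{y_j-y_{j+1}}{\sqrt{y_j}}\le2(\nu'R)^\nu\sum_j(\sqrt{y_j}-\sqrt{y_{j+1}})=2(\nu'R)^\nu.$$
It remains to note that $2^{1/\nu}\nu'\le2$.

**Lemma 5:** The series $\sum_l2^{-\gamma l}W_l$ converges, and for every $j\ge0$,
$$\sum_{l\ge0}2^{-\gamma\max(l-j,0)}\eta_lW_l\le3W_j.$$

*Proof of Lemma 5:* With $W_{-1}=1$, we have $\eta_lW_l\le2(W_l-W_{l-1})$. So the terms with $l\le j$ sum to at most $2W_j$. For $l>j$, the bound $\eta_m\le\delta^2/8$ gives
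$$2^{-\gamma(l-j)}W_l\le W_je^{-\delta^2(l-j)/5}.$$
This proves convergence. It also bounds the remaining terms by $(\delta^2/8)(5/\delta^2)W_j\le W_j$.
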